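# On the Price of Nestedness in Low Rank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy low rank algorithms produce one list of rank one atoms. For every $k$, refitting on the first $k$ atoms comes within a factor $O(\kappa)$ of the best rank $k$ value, where $\kappa$ is the restricted condition number. We ask how much of this loss is forced by using a single list, and prove that the answer is $\Theta(\kappa^{8/11})$. For nested supports of sparse vectors the answer is $\kappa^{4/5}$, up to a logarithmic factor, so rank is polynomially easier to nest than sparsity. One spare atom lowers both answers to $\Theta(\kappa^{2/3})$, and randomization lowers both to $(2+o(1))\ln\kappa$. The upper bounds are efficient reductions that turn any collection of solutions, one for each rank, into a single list.

## 1 Introduction

Consider the family of problems

$$F(k)=\max_{\operatorname{rank}(X)\le k}\ \ell(X)-\ell(0),\qquad k=1,2,\dots \tag{1}$$

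When $-\ell$ is the squared distance to a fixed matrix, the Eckart–Young theorem solves them all at once, and the solutions are nested. One can store a single factorization and choose the rank later. For other objectives, including least squares from linear measurements, the optimal solutions at different ranks can be unrelated.

### 1.1 Set Functions and Nested Solutions

Khanna, Elenberg, Dimakis and Negahban [1] treat (1) as the maximization of a set function. They assign to a set $\mathsf S$ of atoms $u_iv_i^\top$ the best value $f(\mathsf S)$ of a matrix $\sum_{i,j}H_{ij}u_iv_j^\top$. For the first $k$ atoms chosen by either of two greedy algorithms, they state the bound $f(\mathsf S_k)\ge(1-e^{-1/\kappa})F(k)$. They also point out a practical benefit: one run serves every $k$.

The loss in this bound is about $\kappa$, and it has two possible causes. The atoms are chosen myopically, and they are never discarded. We isolate the second cause. *If all the optimal solutions were known, how well could one list of atoms compete with all of them?* We call the worst case factor the price of nestedness.

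### 1.2 Informal Result and Related Work

**Theorem 1 (Price of Nestedness, Informal).** *Over objectives with restricted condition number $\kappa$, in all dimensions, the price is as follows.*

| Model | Price |
|---|---|
| Nested supports of sparse vectors | $\Omega(\kappa^{4/5}/\log\kappa)$ and $O(\kappa^{4/5})$ |
| **Nested rank one atoms, as in [1]** | $\Theta(\kappa^{8/11})$ |
| Either model, with $k+1$ atoms against the best $k$ | $\Theta(\kappa^{2/3})$ |
| Only the column spaces are nested | $\Theta(\kappa^{2/3})$ |
| Either model, random list, expected value at each $k$ | $(2+o(1))\ln\kappa$ |

**Related work:** Earlier guarantees for nested solutions fall into two groups. The first analyzes greedy selection. For matrices this includes the GECO algorithm [2] and its analyses in [1, 3]. For vectors it includes [6, 7] and the anytime predictors of [8]. At equal rank or sparsity, the best of these bounds lose a factor of order $\kappa$. Thresholding methods [4, 5] have better tradeoffs between rank and accuracy, but their solutions are not nested.

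The second group studies incremental maximization of general set functions [9]. The closest work is that of Disser and Weckbecker [10] on $\beta$-accountable objectives. Their ratio has order $1/\beta$, and in our setting $\beta$ can be of order $1/\kappa$. We know of no earlier bound that is sublinear in $\kappa$, for matrices or for vectors. Nested factorizations are also used for model compression [15], where their optimality is derived from Eckart–Young.

We borrow several ideas. Concatenating optimal solutions of growing size, and shifting a geometric scale at random, are standard [9, 11]. Lemma 1 combines sparsification by sampling [12] with pipage rounding [13]. Our hard instances are built from groups of suppressor variables, a familiar obstacle for stepwise regression [14].

**Our contributions:** We improve the linear dependence on $\kappa$ to the optimal one. The main new ingredient is that a matrix atom can be rotated slightly, so that it is useful alone and still serves a larger solution. A coordinate cannot be rotated, and this accounts for the gap between $8/11$ and $4/5$.

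## 2 Background

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $P_U$ for the orthogonal projection onto $U$. The objective $\ell:\mathbb R^{n\times d}\to\mathbb R$ is differentiable, with $\ell(0)=0$. Fix a largest rank of interest $K\le\min(n,d)$.

**Definition 1.** Let $\kappa\ge1$. The function $\ell$ is *$\kappa$-conditioned* if there is $m>0$ such that, with $M=\kappa m$, all $X,Y$ of rank at most $K$ satisfy

$$\ell(Y)-\ell(X)-\langle\nabla\ell(X),Y-X\rangle\le-\tfrac m2\|Y-X\|^2,$$

and the left side is at least $-\frac M2\|Y-X\|^2$ whenever $\operatorname{rank}(Y-X)\le1$.

These are the restricted strong concavity and rank one smoothness assumptions of [1]. The class grows with $\kappa$. Our lower bounds use only quadratics whose ordinary condition number is at most $\kappa$.

## 3 Setup

An *atom* is a pair $(u,v)$ of unit vectors. For a list $\mathsf S$ of atoms, let $U_{\mathsf S}$ and $V_{\mathsf S}$ be the spans of its left and right vectors. Its *value* is

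$$f(\mathsf S)=\sup\{\ell(X):\operatorname{col}(X)\subseteq U_{\mathsf S},\ \operatorname{row}(X)\subseteq V_{\mathsf S}\}.$$

Adding atoms never decreases the value. We write $\mathsf S_t$ for the first $t$ atoms and call $t$ the *time*. For $k>K$ we redefine $F(k)=F(K)$.

**Definition 2.** A list is *$\rho$-competitive* if $f(\mathsf S_k)\ge F(k)/\rho$ for all $k\le K$. For a random list we require $\mathbb Ef(\mathsf S_k)\ge F(k)/\rho$ for all $k\le K$.

We also consider three variants.

- In the *sparse model*, $\ell$ is defined on diagonal matrices, all maximizations are over diagonal matrices, and the atoms are $(e_i,e_i)$.
- With *one spare atom*, $\mathsf S_{k+1}$ replaces $\mathsf S_k$ in Definition 2.
- In the *one-sided model*, the constraint on $\operatorname{row}(X)$ is dropped. This is the refitting step proposed in [3].

### 3.1 Algorithms

*Block $p$* consists of the singular vector pairs of a maximizer for $F(p)$. If there are fewer than $p$, we add arbitrary atoms with coefficient zero.

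Fix $\theta\in[2/3,1)$. Let $R=8\kappa^\theta$, and let $D$ be the power of two in $[\kappa^{1-\theta},2\kappa^{1-\theta})$. A *cliff* is a power of two $q\ge1$ with $F(4q)>RF(q)$.

Without cliffs, it suffices to list blocks $1,2,4,\dots$ in order. A cliff requires some block to be almost complete exactly on time. The algorithm therefore looks ahead by a factor $D$ and stops doubling when it sees one.

**Algorithm 1: Nest$(\theta)$**

1. If there is no cliff below $D$, let $\mathsf S$ be two copies of block $1$ and set $a=1$. Otherwise pick a cliff $q<D$, let $\mathsf S=\mathrm{Start}(q)$, and run $\mathrm{Resume}(q)$.
2. While $2a<K$:
   - If $Da$ is not a cliff, append block $2a$ and double $a$.
   - Otherwise put $q=Da$, append $\mathrm{Cross}(a)$, and run $\mathrm{Resume}(q)$.

**Resume$(q)$.** Pad $\mathsf S$ to length $8q$, append block $8q$, and set $a=8q$.

**Cross$(a)$.** Put $s=2a$. Let $p$ be least with $F(p)>RF(a)$. Let $i\ge0$ be least with $F(p+(i+1)s)\le7F(p+is)$. Return block $p+is$, ordered by Lemma 2 below with $j=p-s$.

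**Start$(q)$.** Let $p$ be least with $F(p)>RF(1)$.

- (A) If $F(p-1)\ge F(16q)/R$, return block $1$ followed by block $p-1$.
- (B) Otherwise, if $q\le\kappa^{1/11}$, return block $p$ with its best single atom first.
- (C) Otherwise, return block $p$ rotated by Lemma 3 with $\epsilon=q/D$, followed by the original of the rotated atom.

## 4 Analysis

Put $\sigma=\|\nabla\ell(0)\|_2$ and $L=\sigma^2/(2M)$. We assume $\sigma>0$, since otherwise $F\equiv0$.

In the next three lemmas, $X$ has rank at most $K$ and $\ell(X)\ge0$. We say that $X$ *has $r$ terms* if its singular value decomposition, padded with zero terms, is written with $r$ summands. All proofs are in the supplement.

**Lemma 1 (Thinning).** *If $X$ has $r$ terms and $1\le j\le r$, then some $j$ of its atoms have value at least*
$$\frac{\ell(X)}{1+2\kappa(r-j)/j}.$$

**Lemma 2 (Peeling).** *Let $X$ have $j+Ns$ terms, where $1\le s\le j$. Its atoms can be ordered so that, for each $l=0,\dots,N$, the first $j+ls$ have value at least*
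$$\frac{7^{\,l-N}\,\ell(X)}{1+2\kappa s/j}.$$

**Lemma 3 (Rotation).** *Let $X$ have $p$ terms and let $0<\epsilon\le1$. One of its atoms can be replaced by a new atom, placed first, so that the resulting list satisfies*
$$f(\mathsf S_1)\ge\frac{\epsilon^2L}{256},\qquad f(\mathsf S_p)\ge\frac{\ell(X)}{1+5\kappa\epsilon/p}.$$
*In the one-sided model, $f(\mathsf S_1)\ge\epsilon L/16$.*

Lemmas 1 and 2 also hold in the sparse model. In every model we have

$$L\le F(k)\le\kappa kL,\qquad F(r)\le\frac{2\kappa r}{j}F(j)\quad(j\le r). \tag{2}$$

The first inequality comes from a step along the top singular pair of $\nabla\ell(0)$. The second holds because $\ell(X)\le\sigma\sqrt k\|X\|-\frac m2\|X\|^2$ when $\operatorname{rank}(X)\le\min(k,K)$. The third follows from Lemma 1.

### 4.1 Deterministic Improvement

**Theorem 2.** *Every $\kappa$-conditioned function has a list that is*

- *(a) $O(\kappa^{8/11})$-competitive in the matrix model;*
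- *(b) $O(\kappa^{4/5})$-competitive in the sparse model;*
- *(c) $O(\kappa^{2/3})$-competitive with one spare atom, in either model;*
- *(d) $O(\kappa^{2/3})$-competitive in the one-sided model.*

*The implied constants are absolute.*

Cliffs at large ranks cost only $\kappa^{2/3}$. The exponent $8/11$ comes from a cliff at a small rank $q$, where even one atom is too much to spend elsewhere. Up to constants, option (B) then loses $(\kappa q/R)^2$ and option (C) loses $\kappa^3/(R^3q)$. Both are of order $R$ when $q=\kappa^{1/11}$ and $R\asymp\kappa^{8/11}$.

**Remark 1.** Computing $F$ is hard in general, and Theorem 2 does not make it easier. However, the construction accepts the output of any solver. Given $Y_1,\dots,Y_K$ with $\operatorname{rank}(Y_k)\le k$, replace $F$ by

$$\tilde F(t)=\max\Big\{L,\ \max_{k\le t}\ell(Y_k),\ \max_{k>t}\frac{t\,\ell(Y_k)}{2\kappa k}\Big\}.$$

This function is nondecreasing, is constant from $K$ on, and satisfies (2). By the proof of Lemma 1, we can compute a matrix of rank at most $\min(t,K)$ with value at least $\tilde F(t)$. The upper bounds use nothing else about $F$. Thus polynomially many SVDs and evaluations of $\ell$ and $\nabla\ell$ give one list that competes with every $Y_k$ at the stated ratio. In (B), the atom supplied by Lemma 1 suffices.

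### 4.2 Randomized Improvement

**Theorem 3.** *In the matrix and sparse models, as $\kappa\to\infty$, every $\kappa$-conditioned function has a random list that is $(2\ln\kappa+O(\log\log\kappa))$-competitive.*

The list uses blocks whose target values are a factor of about $\kappa^2$ apart, with a random offset. Their sizes are then a factor of about $\kappa$ apart, so each is nearly complete on time.

## 5 Lower Bounds

All the matching bounds come from one family. Partition the coordinates into groups of sizes $k_i$, and give the groups weights $w_i>0$. Let $P_i$ be the coordinate projection onto group $i$. For square $X$, put $x_i=\langle P_i,X\rangle/\sqrt{k_i}$ and

$$\ell(X)=\sum_i\big(2\sqrt{w_i}\,x_i-x_i^2\big)-\kappa\Big(\|X\|^2-\sum_ix_i^2\Big). \tag{3}$$

We take $K=\sum_ik_i$. The Hessian has eigenvalues $-2$ and $-2\kappa$. The matrix $\sqrt{w_i/k_i}\,P_i$ shows that $F(k_i)\ge w_i$.

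**Theorem 4.** *For all large $\kappa$ there are $\kappa$-conditioned quadratics on which every list has competitive ratio*

- *(a) $\Omega(\kappa^{8/11})$ in the matrix model;*
- *(b) $\Omega(\kappa^{4/5}/\log\kappa)$ in the sparse model;*
- *(c) $\Omega(\kappa^{2/3})$ in all three models, even with one spare atom.*

Part (a) needs only four groups. For $\kappa=z^{11}$, their sizes are $3,z,z+1,z+2$ and their weights are $z^4,z^8,z^{10},z^{12}$. The three large groups force the first $z$ atoms to lie almost inside the group of size $z$. The first three atoms are then too weak to compete at rank three.

**Theorem 5.** *In the matrix and sparse models, there are $\kappa$-conditioned quadratics on which every random list has ratio at least $(2-o(1))\ln\kappa$.*

Finally, the algorithms of [1] do not achieve a sublinear ratio, and neither does any method without refitting.

**Proposition 1.** *(a) There is a $\kappa$-conditioned quadratic on $3\times3$ matrices on which exact greedy selection and GECO both have ratio at least $\kappa/6$.*

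*(b) There is one on $2\times2$ matrices for which all rank one $Z_1,Z_2$ with $\ell(Z_1)\ge0$ satisfy $\ell(Z_1+Z_2)\le9F(2)/\kappa$.*

## 6 Conclusion

Greedy low rank optimization can lose a factor of order $\kappa$, while nestedness forces a loss of order only $\kappa^{8/11}$. Rank and sparsity share the same greedy guarantee, but have different prices of nestedness. We have not optimized the constants, and the logarithmic gap in the sparse model remains open.

## A Supplement

### A.1 Proofs of Lemmas 1–3

The terms of $X$ span a linear space of matrices of rank at most $K$. On this space $\ell$ is $m$-strongly concave. We first record two facts.

*Shrinking.* For $t\in[0,1]$ we have $\ell(tX)\ge t\ell(X)+t(1-t)\frac m2\|X\|^2$. Hence, for $\beta\ge0$ and $Y=X/(1+\beta)$,

$$\ell(Y)\ge\frac{\ell(X)}{1+\beta}+\beta\frac m2\|Y\|^2. \tag{4}$$

*Rounding.* Let $Y$ have rank at most $K$ and terms $Z_1,\dots,Z_r$, and let $1\le j\le r$. There is a set $T$ of size $j$ with

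$$\ell\Big(\frac rj\sum_{i\in T}Z_i\Big)\ge\ell(Y)-M\frac{r-j}{j}\|Y\|^2. \tag{5}$$

To prove this, put $W_i=(r/j)Z_i$. For $\xi\in[0,1]^r$ define $W=\sum_i\xi_iW_i$ and

$$\Phi(\xi)=\ell(W)-M\sum_i\xi_i(1-\xi_i)\|W_i\|^2.$$

Concavity and rank one smoothness give

$$\begin{aligned}\ell(W+tW_a-tW_b)&\ge\tfrac12\ell(W+2tW_a)+\tfrac12\ell(W-2tW_b)\\&\ge\ell(W)+t\langle\nabla\ell(W),W_a-W_b\rangle-Mt^2(\|W_a\|^2+\|W_b\|^2).\end{aligned}$$

The quadratic part of the second term of $\Phi$ cancels the last term. So $\Phi$ lies above its tangent line in each direction $e_a-e_b$.

Start from $\xi=(j/r)\mathbf 1$, where $\Phi$ equals the right side of (5). While $\xi$ is not integral, it has two fractional coordinates $a,b$, because its sum is $j$. Move along whichever of $\pm(e_a-e_b)$ has nonnegative derivative, until one of the two becomes integral. This never decreases $\Phi$. After at most $r$ moves $\xi$ is the indicator of a set $T$, which proves (5).

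**Proof of Lemma 1.** Put $\beta=2\kappa(r-j)/j$ and apply (5) to $Y=X/(1+\beta)$. The loss in (5) equals the last term of (4). ∎

**Proof of Lemma 2.** Put $\beta=2\kappa s/j$ and $Y_N=X/(1+\beta)$. We construct $Y_N,\dots,Y_0$ on decreasing sets of atoms, where $Y_l$ has $j+ls$ terms and

$$\ell(Y_l)\ge\beta\tfrac m2\|Y_l\|^2.$$

By (4), this holds for $l=N$, and $\ell(Y_N)\ge\ell(X)/(1+\beta)$.

Obtain $Y_{l-1}$ by applying (5) to $Y_l/5$, dropping $s$ terms. At least $j\ge s$ terms remain, so the rescaling factor is at most $2$. Therefore

$$\|Y_{l-1}\|^2\le\tfrac4{25}\|Y_l\|^2,\qquad \ell(Y_{l-1})\ge\tfrac15\ell(Y_l)-\tfrac1{25}\beta\tfrac m2\|Y_l\|^2\ge\tfrac4{25}\ell(Y_l).$$

The invariant persists, and each step loses a factor less than $7$. List the atoms of $Y_0$ first, then the others in reverse order of removal. ∎

**Proof of Lemma 3.** Put $\beta=5\kappa\epsilon/p$ and $Y=X/(1+\beta)$. Let $y\,uv^\top$ be the smallest term of $Y$, so $y\ge0$ and $y^2\le\|Y\|^2/p$. Let $G=\nabla\ell(0)$, and take unit vectors $a,b$ with $|a^\top Gb|=\sigma$.

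Choose the sign of $a$ so that $\langle\nabla\ell(Y),av^\top\rangle\ge0$. By the triangle inequality, some $u'\in\{u,u+\sqrt\epsilon\,a\}$ satisfies

$$|u'^\top Gb|\ge\sqrt\epsilon\,\sigma/2.$$

For $Y'=Y+y(u'-u)v^\top$, smoothness gives $\ell(Y')\ge\ell(Y)-\frac M2\epsilon y^2$.

Next choose the sign of $b$ so that $\langle\nabla\ell(Y'),u'b^\top\rangle\ge0$. Some $v'\in\{v,v+\sqrt\epsilon\,b\}$ satisfies

$$|u'^\top Gv'|\ge\epsilon\sigma/4.$$

Put $Y''=Y'+yu'(v'-v)^\top$. Since $\|u'\|\le2$,

$$\ell(Y'')\ge\ell(Y)-\tfrac52M\epsilon y^2\ge\ell(Y)-\beta\tfrac m2\|Y\|^2\ge\frac{\ell(X)}{1+\beta}.$$

All these matrices have rank at most $\operatorname{rank}(X)$, and $Y''$ is $Y$ with $uv^\top$ replaced by $u'v'^\top$.

Take the normalization of $(u',v')$ as the new atom. Its inner product with $G$ is at least $\epsilon\sigma/16$ in absolute value. By smoothness, its value is at least $(\epsilon\sigma/16)^2/(2M)=\epsilon^2L/256$. In the one-sided model we may step along $u'b^\top$ instead, which gives $\epsilon L/16$. ∎

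### A.2 Proof of Theorem 2

Increasing $\kappa$ to an absolute constant if necessary, assume $D\ge4$ and $7^{D/2}\ge4\kappa$. Call time $t$ *served* if $f(\mathsf S_t)\ge F(t)/(2048\kappa^\theta)$. Since $\theta\ge2/3$, we have $32\kappa D\le R^2$. So (2) gives

$$F(t)\le R^2F(j)\qquad\text{whenever }t\le16Dj. \tag{6}$$

We maintain the following invariant at the head of the loop:

> The list has length $2a$ and value at least $F(a)$. All times up to $2a$ are served. There is no cliff in $[a,Da)$.

**Doubling.** If there is no cliff below $D$, the invariant holds initially, because $F(2)\le RF(1)$. In a doubling step $a$ is not a cliff, so the value $F(a)$ serves all times up to $4a$. As $Da$ is not a cliff either, the invariant passes to $2a$.

**Locating $p$.** In Cross, and in Start with $a=1$, we have a cliff $q$ with $a\le q\le Da$, and $p$ is least with $F(p)>RF(a)$. We claim that

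$$q<p\le4q,\qquad F(p)\ge F(16q)/R. \tag{7}$$

First, $F(4q)>RF(q)\ge RF(a)$, so $p\le4q$. If $p\le q$, then $F(4q)>RF(p)>R^2F(a)$, contrary to (6). Finally, (6) gives $F(16q)\le R^2F(a)<RF(p)$.

**Resume.** Suppose the list is *ready*: it has length at most $8q$, it serves all times up to its length, and its value is at least $F(16q)/R$. Then every time up to $16q$ is served after Resume.

There is also no cliff $q'\in[8q,8Dq)$. Such a cliff would give $F(4q')>RF(4q)>R^2F(q)$ with $4q'\le16Dq$, contrary to (6). So the invariant holds with $a=8q$. It remains to show that Cross and Start leave the list ready.

**Cross.** Here $s=2q/D$, so $j=p-s\ge q/2\ge s$. If $i\ge D/2$, then
$$F(p+q)>7^{D/2}F(p)\ge4\kappa F(p),$$
which contradicts (2) because $q<p$. Thus $i+1\le D/2$, and the new length is $p+(i+1)s\le5q$. The final value is at least $F(p)\ge F(16q)/R$.

The new times before $p$ are served by the value $F(a)$. Put $p'=p+is=j+(i+1)s$, and consider $t\in[p+ls,\,p+(l+1)s]$ with $0\le l\le i$. At least $j+ls$ atoms of the new block are present, and $2\kappa s/j\le8\kappa/D$. Lemma 2 and the choice of $i$ give, respectively,

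$$f(\mathsf S_t)\ge\frac{7^{\,l-i-1}F(p')}{1+8\kappa/D},\qquad F(t)\le F(p+(l+1)s)\le7^{\,l+1-i}F(p').$$

The ratio is at most $49(1+8\kappa/D)\le441\kappa^\theta$. So the list is ready.

**Start.** In case (A), block $1$ serves all $t<p$, and the value at time $p$ is at least $F(16q)/R$. So the list is ready.

Otherwise, (2) gives

$$F(t)\le F(p-1)<F(16q)/R\le16\kappa qL/R\qquad(t<p). \tag{8}$$

In cases (B) and (C), the list has length at most $p+1\le8q$ and contains all of block $p$. By (7), it is ready provided the times up to $p$ are served.

In case (B), time $p$ is optimal. By Lemma 1, the first atom has value at least $F(p)/(2\kappa p)\ge RL/(8\kappa q)$. By (8), the ratio at times $t<p$ is at most

$$128\kappa^2q^2/R^2=2\kappa^{2-2\theta}q^2. \tag{9}$$

In case (C), the ratio at time $p$ is at most $1+5\kappa/D\le6\kappa^\theta$, because $p>q$. By Lemma 3 and (8), the ratio at times $t<p$ is at most

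$$\frac{16\kappa q}{R}\cdot\frac{256D^2}{q^2}\le\frac{2048\,\kappa^{3-3\theta}}{q}. \tag{10}$$

**The four parts.**

(a) Take $\theta=8/11$. For $q\le\kappa^{1/11}$, (9) is at most $2\kappa^{8/11}$. For $q>\kappa^{1/11}$, (10) is at most $2048\kappa^{8/11}$.

(b) Take $\theta=4/5$ and use (B) in place of (C). Since $q\le D/2<\kappa^{1/5}$, (9) is at most $2\kappa^{4/5}$. Only coordinate atoms are needed.

(c) Take $\theta=2/3$ and let Start return block $p$. The only times that may be unserved are $t<p$, where $F(t)\le RF(1)$. Put block $1$ in front of the whole list as the spare atom.

(d) Take $\theta=2/3$ and use (C) in place of (B). The one-sided bound in Lemma 3 replaces (10) by $256\kappa D/R\le64\kappa^{2/3}$. ∎

### A.3 Proof of Theorem 3

Let $\Lambda=\ln\kappa\ge2$ and $T=(2\kappa\Lambda)^2$. Draw $\omega$ uniformly from $[0,1)$, and put $y_i=T^{i+\omega}F(1)/\Lambda$ for $i\ge0$. For each $y_i\le F(K)$, let $p_i$ be least with $F(p_i)\ge y_i$. List blocks $p_0,p_1,\dots$ in order, and pad at the end if necessary.

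We claim that $p_{i+1}\ge2\kappa\Lambda p_i$.

- If $p_i\ge2$, then $F(p_{i+1})>TF(p_i-1)$. By (2), $p_{i+1}\ge Tp_i/(4\kappa)$.
- If $p_i=1$, then $F(p_{i+1})\ge TF(1)/\Lambda$. By (2), $p_{i+1}\ge T/(2\kappa\Lambda)$.

Both imply the claim. So block $p_i$ is preceded by $s_i\le p_i/(2\kappa\Lambda-1)$ atoms. Begin this block with the $p_i-s_i$ atoms given by Lemma 1. Since $2\kappa s_i/(p_i-s_i)\le1/(\Lambda-1)$, we get
$$f(\mathsf S_{p_i})\ge(1-1/\Lambda)y_i.$$

Fix $k\le K$. Let $\eta$ be the fractional part of $\log_T(\Lambda F(k)/F(1))-\omega$, which is uniform on $[0,1)$. If $T^{-\eta}\ge1/\Lambda$, then $T^{-\eta}F(k)=y_i$ for some $i\ge0$, and $p_i\le k$. Hence

$$\mathbb Ef(\mathsf S_k)\ge\Big(1-\frac1\Lambda\Big)F(k)\int_0^{\log_T\Lambda}T^{-\eta}\,d\eta=\frac{(1-1/\Lambda)^2}{2\ln(2\kappa\Lambda)}F(k).$$

The resulting ratio is $2\ln\kappa+O(\log\log\kappa)$. ∎

### A.4 Proofs for the lower bounds

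Fix a list for the function (3). At time $t$, write $U,V$ for its two spans. The *mass* of group $i$ is $\alpha_i=\operatorname{tr}(P_iP_U)\in[0,k_i]$. Masses are nondecreasing in time, and their sum is at most $t$. In the sparse model they are integers.

The *deficit* of group $i$ is $k_i-\alpha_i$. The group is *full* if its deficit is at most $1/2$. Its *share* is

$$\phi_i=\frac{w_i\alpha_i}{\alpha_i+\kappa(k_i-\alpha_i)}\le\min\Big\{w_i,\ \frac{w_i\alpha_i}{\kappa(k_i-\alpha_i)}\Big\}.$$

**Lemma 4.** *In every model, $f(\mathsf S_t)\le\sum_i\phi_i$.*

*Proof.* If $\operatorname{col}(X)\subseteq U$, then $x_i=\langle P_UP_i,XP_i\rangle/\sqrt{k_i}$. By Cauchy–Schwarz,

$$x_i^2\le(\alpha_i/k_i)\|XP_i\|^2. \tag{11}$$

Since $\|X\|^2=\sum_i\|XP_i\|^2$, it follows that

$$\ell(X)\le\sum_{i:\,\alpha_i>0}\Big[2\sqrt{w_i}\,x_i-\Big(1+\kappa\frac{k_i-\alpha_i}{\alpha_i}\Big)x_i^2\Big].$$

The maximum of the $i$th summand over $x_i$ is $\phi_i$. ∎

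#### A.4.1 Proof of Theorem 4

Parts (a) and (b) use one construction. Take integers $h\ge2$ and $z\ge6$. Put $\kappa=z^{5h+1}$ and $q=z^{h-1}$, so that $q\ge2h+2$. There are $h+1$ *large* groups and one *small* group:

$$k_i=q+i,\quad w_i=z^{4h+2i}\quad(0\le i\le h),\qquad k_*=h+1,\quad w_*=z^{2h}.$$

Their shares obey the following bounds.

1. A large group has $\phi_i\le2z^{2i-2}/(k_i-\alpha_i)$, because $\alpha_i\le2q$.
2. If $\alpha_i\le h+1$, then $\phi_i\le2\alpha_iz^{2i-2h}\le2\alpha_i$, because the deficit is at least $q/2$.
3. Always $\phi_*\le z^{2h}$. If $\alpha_*\le h+\frac12$, then $\phi_*\le(2h+1)z^{2h}/\kappa\le1$.

Suppose a list is $(z^{4h}/A)$-competitive, where $A\ge2h+5$. Then

$$f(\mathsf S_{q+i})\ge Az^{2i}\quad(0\le i\le h),\qquad f(\mathsf S_{h+1})\ge Az^{-2h}. \tag{12}$$

We argue backward in time.

*Time $q+h$.* If no large group is full, bounds 1 and 3 give
$$f(\mathsf S_{q+h})\le z^{2h}+4\sum_{i=0}^hz^{2i-2}<2z^{2h},$$
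contrary to (12). So some large group $i$ is full. The other groups then have total mass at most $h+\frac12$, at this time and all earlier times. By bounds 2 and 3, their shares total at most $2h+2$ throughout.

*Time $q+i$.* By (12), $\phi_i\ge Az^{2i}-(2h+2)\ge2z^{2i}$. By bound 1, group $i$ has deficit at most $z^{-2}$.

*Time $q+i-1$.* Group $i$ has deficit at least $1$, so the value is at most $2z^{2i-2}+2h+2$. If $i\ge1$, this is less than $Az^{2i-2}$, contrary to (12). Hence $i=0$.

So group $0$ has deficit at most $z^{-2}$ at time $q$. The other groups have total mass at most $z^{-2}$ at that time. At the earlier time $h+1$, therefore,

$$\alpha_0\le h+1,\qquad\sum_{i\ne0}\alpha_i\le z^{-2}, \tag{13}$$

where the sum includes the small group.

**Part (b).** Masses are integers, so the sum in (13) is zero. Bound 2 gives $f(\mathsf S_{h+1})\le(2h+2)z^{-2h}$, contrary to (12). Thus no list is $z^{4h}/(2h+5)$-competitive. For general $\kappa$, take $z=6$ and the largest $h$ with $6^{5h+1}\le\kappa$.

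**Part (a).** Take $h=2$ and $A=33$. The function (3) is invariant under transposition, so (13) also holds for the masses $\alpha_i'=\operatorname{tr}(P_iP_V)$.

At time $3$, every group has $\alpha_i/k_i\le1/2$. By (11), every feasible $X$ has $\sum_ix_i^2\le\frac12\|X\|^2$. With $C=\sum_i\sqrt{w_i/k_i}\,P_i$, this gives

$$\ell(X)\le2\langle C,X\rangle-\frac\kappa2\|X\|^2\le\frac2\kappa\|P_UCP_V\|^2.$$

Now $\|P_UP_iP_V\|\le\|P_UP_i\|\,\|P_iP_V\|=\sqrt{\alpha_i\alpha_i'}$. Also $w_0/k_0=\kappa z^{-4}$, and $w_i/k_i\le\kappa$ for every group. By (13) and Cauchy–Schwarz,

$$\|P_UCP_V\|\le3\sqrt\kappa\,z^{-2}+\sqrt\kappa\,z^{-2}.$$

Hence $f(\mathsf S_3)\le32z^{-4}$, contrary to (12). So no list is $z^8/33$-competitive when $\kappa=z^{11}$. For general $\kappa$, take $z=\lfloor\kappa^{1/11}\rfloor$.

**Part (c).** Let $\kappa=z^3$ with $z\ge8$ an integer. Use one group of size $3$ and weight $1$, and one of size $z$ and weight $z^2$.

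If the first group has mass at most $2$ at time $4$, then $f(\mathsf S_4)\le2/z^3+8/z^2\le9/z^2$, while $F(3)\ge1$. Otherwise the second group has deficit at least $1$ at time $z+1$. Then $f(\mathsf S_{z+1})\le2$, while $F(z)\ge z^2$. In both cases the ratio is at least $z^2/9$. For general $\kappa$, take $z=\lfloor\kappa^{1/3}\rfloor$. ∎

#### A.4.2 Proof of Theorem 5

Fix an integer $h\ge1$ and let $\kappa\to\infty$. Put

$$z=\lfloor\kappa^{1/(h+2)}\rfloor,\qquad\Lambda=\ln z,\qquad N=\lfloor\Lambda\ln(z^2/\Lambda^5)\rfloor=(2-o(1))\Lambda^2.$$

Use groups $b=(g,i)$ with $0\le g<h$ and $1\le i\le N$, where

$$k_b=Nz^g+i,\qquad w_b=z^{2g}e^{i/\Lambda}.$$

Define the *score* of a deterministic list as $\sum_cf(\mathsf S_{k_c})/w_c$, summed over all groups $c$. By Lemma 4, it is at most $\sum_{b,c}Q_{bc}$, where $Q_{bc}$ is the share of $b$ at time $k_c$ divided by $w_c$. Write $b=(g,i)$ and $c=(g',j)$. There are four kinds of pair.

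- If $g<g'$, then $Q_{bc}\le e^{N/\Lambda}/z^2\le\Lambda^{-5}$.
- If $g>g'$, then $b$ has mass at most $2Nz^{g'}$ and deficit at least $Nz^g/2$. Also $w_b/w_c\le z^{2(g-g')+2}$. So $Q_{bc}\le4z^{g-g'+2}/\kappa\le4/z$.
- If $g=g'$ and $b$ is not full at time $k_c$, then $Q_{bc}\le2k_bz^2/\kappa\le4N/z$.
- If $g=g'$ and $b$ is full at time $k_c$, then $j\ge i$ and $Q_{bc}\le e^{(i-j)/\Lambda}$.

There are $O(\Lambda^4)$ pairs, so the first three kinds contribute $o(1)$ in total.

For a pair of the last kind, the groups other than $b$ have total mass at most $j-i+\frac12<N$ at time $k_c$. None of them is full at that time or earlier. Hence all pairs of this kind involve the same $b$, and they contribute at most $\sum_{l\ge0}e^{-l/\Lambda}\le\Lambda+1$.

Every list therefore has score at most $\Lambda+1+o(1)$. A $\rho$-competitive random list has expected score at least $hN/\rho$. It follows that

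$$\rho\ge(2-o(1))\,h\ln z=\Big(\frac{2h}{h+2}-o(1)\Big)\ln\kappa.$$

Since $h$ is arbitrary, the theorem follows. ∎

#### A.4.3 Proof of Proposition 1

(a) Let $C=\operatorname{diag}(2,1,1)$ and

$$\ell(X)=2\langle C,X\rangle-\kappa\|X\|^2+\tfrac{\kappa-1}2(X_{22}+X_{33})^2.$$

This function is $\kappa$-conditioned, and $\operatorname{diag}(0,1,1)$ shows that $F(2)\ge2$.

GECO first picks the top singular pair of the gradient, which is $(e_1,e_1)$. Exact greedy selection picks the atom of largest value. For an atom $(u,v)$, put $s=|u_2v_2+u_3v_3|$, so that $|u_1v_1|\le1-s$. Its value is at most

$$\frac{(2|u_1v_1|+s)^2}{\kappa(1-s^2/2)}\le\frac{(2-s)^2}{\kappa(1-s^2/2)}\le\frac4\kappa.$$

The value $4/\kappa$ is attained exactly at $(\pm e_1,\pm e_1)$, so both algorithms begin with the same atom.

After any second atom, the lower right $2\times2$ submatrix of a feasible $X$ has rank at most one. Thus $(X_{22}+X_{33})^2\le\|X\|^2$, and
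$$\ell(X)\le2\sqrt6\|X\|-\tfrac\kappa2\|X\|^2\le12/\kappa.$$

(b) Use (3) with a single group of size $2$ and weight $1$, so that $F(2)=1$. A matrix with singular values $s_1\ge s_2$ satisfies

$$\ell(X)\le\sqrt2(s_1+s_2)-\tfrac\kappa2(s_1-s_2)^2\le2\sqrt2\,s_2+1/\kappa.$$

By the first inequality, $\ell(Z_1)\ge0$ forces $\|Z_1\|\le2\sqrt2/\kappa$. Since $Z_2$ has rank one, $s_2(Z_1+Z_2)\le\|Z_1\|$. The second inequality then gives $\ell(Z_1+Z_2)\le9/\kappa$. ∎
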